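\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\PF}{\mathrm{PF}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\back}{back}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Sharing the Expected Cost of Two-way Parking is \#P-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elder, Harris, Kretschmann, and Mart\'inez Mori gave a polynomial-time algorithm for the Shapley value of parking games, which is the expected displacement of each car on a one-way street under a uniformly random arrival order.
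We study what happens when cars may reverse.
Each car takes its cheapest free spot, where a step forward costs $1$, a step backward costs $\lambda$, and ties are broken forward.
Our main result is that, for every fixed rational $\lambda>0$, computing the expected total cost exactly is \#P-hard, even when the preferences form a parking function.
Hence every rule that divides this cost is \#P-hard, including the Shapley value of the expected-cost game.
The case $\lambda=1$ shows that the assignment probabilities and the expected social cost of random serial dictatorship are \#P-hard to compute for equally spaced objects on a line.
In contrast, if each coalition pays for its cheapest assignment of cars to spots, we show that the Shapley value can still be computed in polynomial time.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

Suppose that $n$ cars come, one after another, to a street whose spots are labeled by $[n]=\{1,\ldots,n\}$, and that car $i$ would like to park in spot $a_i$.
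On a one-way street, it takes the first free spot at or after $a_i$, and the extra distance it drives is its \emph{displacement}.
The tuple $\al=(a_1,\ldots,a_n)$ is a \emph{parking function} if every car finds a spot in this way \citep{KW}.

\citet{EHKM} asked how the cars should divide their total displacement.
They defined the \emph{parking game} of $\al$ and observed that its Shapley value charges each car its expected displacement under a uniformly random arrival order.
Although this is an average over $n!$ orders, they computed it in polynomial time \citep[Theorem~3.10]{EHKM}.
Their algorithm rests on the fact that the spots filled by a set of cars do not depend on the order in which those cars arrive.

In this paper, we ask whether their result survives when cars may reverse.
Fix a price $\lambda>0$.
A step forward costs $1$, a step backward costs $\lambda$, and each car takes its cheapest free spot, going forward in case of a tie.
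The one-way street is the case $\lambda=\infty$, and for $\lambda=1$ each car takes a nearest free spot.
These rules belong to the bilateral parking procedures of \citet{Nadeau}.

For instance, let $\lambda=1$ and $\al=(1,2,2,2)$.
If car $1$ is not the last to arrive, nobody reverses and the total cost is $3$.
If it is last, the other cars take spots $2$, $3$, and $1$, car $1$ must drive to spot $4$, and the total cost is $5$.
Thus the arrival order now matters, and the algorithm of \citet{EHKM} does not apply.
Indeed, among deterministic, local, memoryless bilateral procedures, only the two one-way rules fill the same spots under every order \citep[Proposition~4.7]{Nadeau}.
Could some other algorithm compute the expected costs efficiently?

\subsection{Summary of Results}

We show that no such algorithm exists unless every function in \#P is computable in polynomial time.
For every fixed rational $\lambda>0$, it is \#P-hard to compute the exact expected total cost of a parking function (Theorem~\ref{theorem: main}).
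The inputs are the same as those of \citet{EHKM}, so allowing cars to reverse at any fixed rational price, however high, turns their tractable problem into a hard one.
The hardness passes to the expected cost of a given car, to the Shapley value of the game in which each coalition pays its expected cost, and to every other way of dividing the expected total.

Two-way parking in random order is a special case of \emph{random serial dictatorship}, in which agents pick their favorite remaining object in a uniformly random order.
The closest earlier hardness results concern that mechanism.
\citet{ABB} and \citet{SS} showed that its assignment probabilities are \#P-hard to compute for unrestricted preferences.
\citet{CH} deduced that its expected social cost is \#P-hard for general metric costs, by encoding an arbitrary preference profile in a metric.
An arbitrary profile cannot be encoded on a line, where one number determines an agent's entire ranking.
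We strengthen both results to equally spaced objects on a line (Corollary~\ref{corollary: rsd}).
To our knowledge, hardness on the line was not previously known.

Our reduction is from the permanent.
Like that of \citet{ABB}, it adds copies of an agent and interpolates.
The main difficulty is that the street starts empty and we have no control over the arrival order.
We regain control through signed sums of instances in which most unwanted orders cancel (Lemmas~\ref{lemma: gate cars} and~\ref{lemma: ordinary cars}).
The remaining ones do not affect the coefficient that we extract (Lemma~\ref{lemma: coefficient}).

Lastly, we show that reversing is harmless if the cars coordinate.
When each coalition pays for its cheapest assignment of cars to spots, the Shapley value can be computed in polynomial time for every fixed rational $\lambda>0$ (Theorem~\ref{theorem: optimal}).

\subsection{Organization}

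Section~\ref{sec: background} fixes the parking rule and recalls the notions that we need.
Section~\ref{sec: games} introduces the two-way games, proves the hardness theorem, and gives the algorithm for coordinated parking.
Section~\ref{sec: conclusion} lists some open questions.

\section{Background}
\label{sec: background}

\subsection*{Notation}

For integers $x$ and $y$, we write $[x,y]=\{p\in\Z: x\le p\le y\}$ and $x^+=\max\{x,0\}$.
The permutations of $[k]$ form the set $\mathfrak{S}_k$.
The parking functions of length $n$ form the set $\PF_n$; they are the tuples in $[n]^n$ whose $i$th smallest entry is at most $i$ for every $i$.
From now on, $\lambda=P/Q$ is fixed, where $P$ and $Q$ are positive integers.

\subsection{Two-way Parking}

The street is $[n]$ or $\Z$ unless stated otherwise.
A car with preference $a$ that parks in spot $p$ has \emph{cost}
\[
  \delta(a,p)=(p-a)^+ + \lambda(a-p)^+
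\]
and \emph{backward distance} $(a-p)^+$.
It ranks the spots by cost, preferring the larger spot in a tie, and takes the best free one.
In particular, it never drives past a free spot.
For spots $l<r$, let
\[
  \theta(l,r)=\frac{\lambda l+r}{1+\lambda}.
\]
This function is increasing in both arguments, and
\begin{equation}
\label{eq: threshold}
  \text{a car with preference $a$ prefers $l$ to $r$ if and only if } a<\theta(l,r).
\end{equation}

\subsection{Shapley Value and Counting Complexity}

A \emph{game} is a function $c:2^{[n]}\to\mathbb{Q}$ with $c(\emptyset)=0$.
Its \emph{Shapley value} \citep{Shapley} is given by
\begin{equation}
\label{eq: shapley}
  \phi_i(c)=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-1-|S|)!}{n!}\bigl(c(S\cup\{i\})-c(S)\bigr),
\end{equation}
and it satisfies $\sum_i\phi_i(c)=c([n])$.

All hardness statements refer to exact computation and to polynomial-time Turing reductions.
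The \emph{permanent} of a $k\times k$ matrix $A$ is $\per(A)=\sum_{\sigma\in\mathfrak{S}_k}\prod_{i}A_{i\sigma(i)}$.

\begin{theorem}[\citealp{Valiant}]
\label{theorem: valiant}
Computing the permanent of a matrix with entries in $\{0,1\}$ is \#P-hard.
\end{theorem}

\section{Two-way Parking Games}
\label{sec: games}

\subsection{Expected Cost and Optimal Cost}

Since the total cost depends on the arrival order, there are two natural ways to price a coalition.

\begin{definition}[Two-way Parking Games]
Let $\al\in\PF_n$ and $S\subseteq[n]$.
In the \emph{expected-cost game}, $\bar c_{\al}(S)$ is the expected total cost when only the cars in $S$ come to the street $[n]$, in a uniformly random order.
In the \emph{optimal-cost game}, $c^*_{\al}(S)$ is the minimum of $\sum_{i\in S}\delta(a_i,p_i)$ over all choices of distinct spots $p_i\in[n]$.
\end{definition}

We write $D(\al)=\bar c_{\al}([n])$ for the expected total cost and $\psi_i(\al)$ for the expected cost of car $i$ when all cars come.
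Thus $\sum_i\psi_i(\al)=D(\al)$.
If reversing is forbidden, both games become the parking game of \citet{EHKM}, and $\psi(\al)$ becomes its Shapley value.

\begin{example}
Let $\lambda=1$ and $\al=(1,2,2,2)$.
Then $D(\al)=7/2$ and $c^*_{\al}([4])=3$.
Car $1$ pays nothing on a one-way street, whereas $\psi_1(\al)=3/4$, $\phi_1(\bar c_{\al})=3/8$, and $\phi_1(c^*_{\al})=1/4$.
\end{example}

\subsection{Backward Distance}

We first move to the street $\Z$, where any tuple of preferences is allowed.
For $\be\in\Z^q$, let $B(\be)$ be the expected total backward distance on $\Z$ under a uniformly random arrival order.

\begin{lemma}
\label{lemma: line}
Given an oracle for $D$ on parking functions, $B(\be)$ can be computed in time polynomial in $q$ and in the largest absolute value of an entry of $\be$.
\end{lemma}

\begin{proof}
Let $\al\in\PF_n$, and let $B_n(\al)$ be its expected total backward distance on the street $[n]$.
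Every spot ends up occupied and $\delta(a,p)=(p-a)+(1+\lambda)(a-p)^+$, so
\[
  D(\al)=\binom{n+1}{2}-\sum_{i=1}^n a_i+(1+\lambda)B_n(\al).
\]
Hence the oracle provides $B_n(\al)$.

Translate $\be$ so that its entries lie in $[q+1,w]$, with $w$ polynomially bounded.
For $m\ge0$, let $\al_m$ consist of the $q$ cars of $\be$, with their preferences increased by $m$, and $m+w$ \emph{extra} cars with preference $1$.
This is a parking function of length $n=m+w+q$.
Extra cars never reverse.

Until the $(m+1)$st extra car arrives, the extra cars fill the spots $1,2,\ldots,m$ in turn.
During this time the cars of $\be$ park as they would on $\Z$, since there are too few of them to leave $[m+2,n]$.
Therefore, deleting the first $m$ extra cars and the first $m$ spots gives an arrival order $\rho$ for $\al_0$ with the same total backward distance, which we denote by $\back(\rho)$.
Regard the extra cars as indistinguishable, and let $\mu(\rho)\le q$ be the number of cars that precede the first extra car in $\rho$.
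The deleted cars can be interleaved with these $\mu(\rho)$ cars arbitrarily, so
\[
  \frac{n!}{(m+w)!}\,B_n(\al_m)=\sum_{\rho}\binom{m+\mu(\rho)}{\mu(\rho)}\back(\rho).
\]
The right side is a polynomial in $m$ of degree at most $q$.
Its coefficient of $m^q$ is the average of $\back(\rho)$ over the $q!$ orders in which the cars of $\be$ come first, and this average is $B(\be)$.
We recover it by interpolation from $m=0,1,\ldots,q$.
\end{proof}

\subsection{A Polynomial That Encodes the Permanent}

Fix a $k\times k$ matrix $A$ with entries in $\{0,1\}$.
For an integer $T\ge0$ and $i,j\in[k]$, let
\[
  b=T(k^2+k+1)\qquad\text{and}\qquad \tau_{ij}=T(ik+j)+1-A_{ij}.
\]
Let $R(T)$ be the number of ways to choose $\sigma\in\mathfrak{S}_k$ and integers $m_1\le\cdots\le m_k\le b$ such that $m_i\ge\tau_{i\sigma(i)}$ for all $i$.
That counts of this kind are polynomial in their bounds is classical \citep[see][]{SP}.
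We include the argument because we need it at $T=0$, where the bounds are not monotone.

\begin{lemma}
\label{lemma: permanent}
On the integers $T\ge0$, the function $R$ is a polynomial of degree at most $k$, and $R(0)=\per(A)$.
\end{lemma}

\begin{proof}
Let $F_0=1$.
For $i\in[k]$, let $F_i(x)$ be the polynomial in $x,t_1,\ldots,t_i$, of total degree at most $i$, that equals $\sum_{m=t_i}^{x}F_{i-1}(m)$ for all integers $x\ge t_i-1$.
Suppose that $t_1,\ldots,t_k$ are integers with $t_{i}\ge t_{i-1}-1$ for $i\geq 2$.
By induction on $i$, for $x\ge t_i-1$ the value $F_i(x)$ counts the sequences $m_1\le\cdots\le m_i\le x$ with $m_1\ge t_1,\ldots,m_i\ge t_i$.
These hypotheses hold for $t_i=\tau_{i\sigma(i)}$ and $x=b$, for every $\sigma$ and every $T\ge0$.
Since $b$ and $\tau_{ij}$ are affine in $T$, summing over $\sigma$ proves the first claim.

If $T=0$, every $m_i$ must be $0$, and this is allowed precisely when $A_{i\sigma(i)}=1$ for all $i$.
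\end{proof}

It remains to compute $R(T)$ for $T\in[k+1]$ with an oracle for $B$.
We fix such a $T$ and work on the street $\Z$.

\subsection{Gates and the Construction}

A \emph{gate} at a site $u\in\Z$ is a set of cars, each of which has two \emph{options} for its preference: the lower option $u$ and the upper option $u+1$.
We shall sum over both options with opposite signs.
A gate car is \emph{pivotal} if, when it arrives, its two options lead to different spots.

The \emph{gap} at $u$ is the pair $(l,r)$, where $l$ is the largest free spot that is at most $u$ and $r$ is the smallest free spot that exceeds $u$.
Its \emph{width} is $r-l$.
A pair of integers $l<r$ is \emph{balanced} for $u$ if $u<\theta(l,r)\le u+1$.

\begin{lemma}
\label{lemma: balanced}
Consider a gate at $u$.
\begin{enumerate}
  \item[(a)] A car of the gate is pivotal if and only if the gap $(l,r)$ that it faces is balanced. It then takes $l$ under its lower option and $r$ under its upper option.
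  \item[(b)] There is exactly one balanced pair of each width $w\ge1$, and its left end is $u+1-\lceil w/(1+\lambda)\rceil$. The first is $(u,u+1)$, and each later one arises from its predecessor by moving one end outward by one spot.
  \item[(c)] The $i$th car of the gate to arrive faces a gap of width at least $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under either option the car takes $l$ or $r$, so (a) follows from \eqref{eq: threshold}.
Part (b) follows from $\theta(l,l+w)=l+w/(1+\lambda)$ and $0<1/(1+\lambda)<1$.
Since no car drives past a free spot, all earlier cars of the gate are parked strictly between $l$ and $r$, which gives (c).
\end{proof}

The plan is as follows.
Suppose the street near the origin were already full, except for spots $y_1>y_2>\cdots$ on the left and $z_0<z_1<\cdots$ on the right.
With suitable distances, a car representing column $j$ of $A$ prefers $y_i$ to $z_m$ exactly when $m\ge\tau_{ij}$, and the orders in which all these cars go left are counted by a multiple of $R(T)$.
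To fill the other spots we give each of them an owner, but owners may arrive late.
A large gate delays the column cars until, to leading order, all owners have arrived.
A second, smaller gate stops the cars of the first from being pivotal after their job is done.

\paragraph{Parameters.}
Let $K=PQ(b+k)$.
For $i\in[k+1]$ and $j\in[k]$, define the integers
\[
  Y_i=\frac{1+\lambda}{\lambda}\,ikK\qquad\text{and}\qquad \zeta_{ij}=(1+\lambda)(ik+j)K.
\]
Choose integers $1\le Z_1<\cdots<Z_{b+k}\le\zeta_{k+1,1}$ such that, for all $i,j\in[k]$, exactly $\tau_{ij}-1$ of them are at most $\zeta_{ij}$.
This is possible because, in the lexicographic order of $(i,j)$, the numbers $\tau_{ij}\in[b]$ are weakly increasing, while the numbers $\zeta_{ij}\ge K$ increase in steps of at least $K\ge b+k$.
Set
\[
  \nu=Y_{k+1}+Z_{b+k}+1-k,\qquad M=Q(\nu+2),\qquad h=(1+\lambda)M,\qquad N=\nu+h.
\]
The only parameter that will vary is $G$, a multiple of $Q$ that satisfies
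\begin{equation}
\label{eq: G}
  G\ge N,\qquad \lambda^2G\ge 2N+1,\qquad \lambda G>M+(k^2+k+2)K.
\end{equation}

\paragraph{Spots.}
For $i\in[k+1]$ and $m\in[b+k]$, let
\begin{gather*}
  y_0=1-G,\qquad y_i=-G-Y_i,\\
  s=z_0=\lambda G,\qquad v=s+M-1,\qquad t=s+h,\qquad z_m=t+Z_m.
\end{gather*}
These spots are ordered as
\[
  y_{k+1}<\cdots<y_1<y_0<0<s<v<t<z_1<\cdots<z_{b+k}.
\]

\paragraph{Cars.}
Let $g=s-y_0=(1+\lambda)G-1$.
The construction has two \emph{versions}, indexed by $e\in\{0,1\}$, with the following cars.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
\hline
Type & Number & Preference\\
\hline
first gate & $g$ & $0$ or $1$\\
second gate & $h$ & $v$ or $v+1$\\
column cars & one for each $j\in[k]$ & $M+jK$\\
fillers & $b$ & $M+(k^2+k+2)K$\\
left owners & one for each listed spot & $[y_{k+1},y_0-1]\setminus\{y_1,\ldots,y_{k-1},y_{k+e}\}$\\
right owners & one for each listed spot & $[t+1,z_{b+k}]\setminus\{z_1,\ldots,z_{b+k}\}$\\
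\hline
\end{tabular}
\end{center}
The versions differ only in the preference of one left owner, so we identify their cars.
The column cars and fillers are \emph{central}; by \eqref{eq: G}, their preferences lie in $[1,s-1]$.
The central cars and owners are \emph{ordinary}.
There are $\nu$ ordinary cars, and hence $g+N$ cars in total.

We record three consequences of these choices.
First, Lemma~\ref{lemma: balanced}(b) gives the following balanced pairs:
\begin{equation}
\label{eq: pairs}
\begin{aligned}
  &(y_0,s)\text{ and }(y_0,s+1)\text{ for the site $0$, of widths $g$ and $g+1$};\\
  &(s,t-1)\text{ and }(s,t)\text{ for the site $v$, of widths $h-1$ and $h$}.
\end{aligned}
\end{equation}
Second, call the street \emph{open} if some spot in $[1,s]$ is free, and \emph{closed} otherwise.
Since $\theta(y_0-1,s)=0$, a car with a nonnegative preference prefers every spot in $[1,s]$ to every spot below $y_0$.
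Therefore,
\begin{equation}
\label{eq: open}
\begin{gathered}
  \text{while the street is open, each left owner takes its own spot, and every}\\
  \text{other car, under any option, chooses among the spots at least $y_0$.}
\end{gathered}
\end{equation}
Third, the central cars have the rankings promised above.

\begin{lemma}
\label{lemma: rankings}
Let $m\in[0,b+k]$.
For $i,j\in[k]$, column car $j$ prefers $y_i$ to $z_m$ if and only if $m\ge\tau_{ij}$.
Every column car prefers $z_m$ to $y_{k+1}$, and every filler prefers $z_m$ to $y_0$.
\end{lemma}

\begin{proof}
For $m=0$, the claims follow from $\theta(y_0,s)<1$ and $\tau_{ij}\ge1$.
For $m\ge1$, we use the identity
\begin{equation}
\label{eq: offsets}
  \theta(-G-Y,\,t+Z)=M+\frac{Z-\lambda Y}{1+\lambda}.
\end{equation}
By \eqref{eq: threshold}, column car $j$ prefers $y_i$ to $z_m$ if and only if $\zeta_{ij}<Z_m$.
This is equivalent to $m\ge\tau_{ij}$ when $i\le k$, and it fails when $i=k+1$.
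A filler prefers $y_0$ to $z_m$ only if $\zeta_{k+1,1}+(1+\lambda)K-\lambda<Z_m$, which also fails.
\end{proof}

\subsection{Cancellation}

A \emph{run} $\rho$ consists of an option for each gate car and an arrival order of all cars.
Its sign $\sgn(\rho)$ is $-1$ raised to the number of lower options.
Let $\mathcal{S}^e$ be the sum, over all runs in version $e$, of the sign times the total backward distance.
If $\be^e_{ij}$ is the tuple of preferences in which $i$ cars of the first gate and $j$ cars of the second use their lower option, then
\begin{equation}
\label{eq: signed}
  \mathcal{S}^e=(g+N)!\sum_{i=0}^{g}\sum_{j=0}^{h}(-1)^{i+j}\binom{g}{i}\binom{h}{j}B(\be^e_{ij}).
\end{equation}
Thus $(g+1)(h+1)$ oracle calls determine $\mathcal{S}^e$.

An initial segment of a run is \emph{live} if all its gate cars are pivotal.
We first show that such segments are tightly constrained.

\begin{lemma}
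\label{lemma: live}
In either version, let $H$ be a live segment that contains at least $h-1$ cars of the second gate.
\begin{enumerate}
  \item[(a)] Every gate car in $H$ arrives while the street is open.
  \item[(b)] Suppose the street is closed after $H$. A first-gate car arriving next takes the same spot $l\le0$ under both options. A second-gate car arriving next has backward distance zero under both options.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a bound that holds in every run.
If a first-gate car parks at $p\ge s+2$, then it prefers every spot in $[y_0,p-1]$ to $p$, because $\theta(y_0,s+2)>1$.
These spots are then occupied, so $p-y_0<g+N$.
Hence no first-gate car parks beyond $s+N$.
The other $N$ cars cannot fill $[s+N+1,s+2N+1]$, so the gap $(l,r)$ at $v$ always has $r\le s+2N+1\le(1+\lambda)s$, by \eqref{eq: G}.
Consequently,
\begin{equation}
\label{eq: second}
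  \text{if the gap $(l,r)$ at $v$ has $l\le0$, then $\theta(l,r)\le s\le v$.}
\end{equation}

Consider the $(h-1)$st second-gate car in $H$, and also the $h$th if it is present.
Each faces a balanced gap $(l,r)$ of width at least $h-1$.
By Lemma~\ref{lemma: balanced}(b) and \eqref{eq: pairs}, we have $l\le s$ and $r\ge t-1$.
By \eqref{eq: second}, we have $l\ge1$.
So at that moment the street is open and $[s+1,t-2]$ is full.
A closed street never reopens, so this proves (a) for the second gate.
It also shows that all of $[1,t-2]$ is full whenever the street is closed during or immediately after $H$.

Now consider such a moment, and assume that every gate car so far arrived while the street was open.
By \eqref{eq: open}, only ordinary cars are parked below $y_0$.
The gap $(l,r)$ at $0$ therefore has $l\ge-G-\nu$ and $r\ge t-1$, and \eqref{eq: offsets} gives
\[
  \theta(l,r)\ge M-\frac{\lambda\nu+1}{1+\lambda}\ge M-\nu>1.
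\]
A first-gate car arriving at this moment takes $l$ under both options, so it is not pivotal.
Thus $H$ cannot contain an earliest first-gate car that arrives on a closed street, and (a) follows.
The same calculation proves the first claim of (b).
For the second, note that $v\le t-2$, so the gap at $v$ has $l\le0$.
By \eqref{eq: second}, both options lead to its right end.
\end{proof}

We split $\mathcal{S}^e$ into the contributions of the gate cars and of the ordinary cars.

\begin{lemma}
\label{lemma: gate cars}
Each gate car contributes the same amount to $\mathcal{S}^0$ and to $\mathcal{S}^1$.
\end{lemma}

\begin{proof}
Fix a gate car $x$.
In a run, look for the earliest gate car other than $x$ that is not pivotal or that arrives after $x$.
If there is one, switch its option.
This is a sign-reversing involution that preserves the backward distance of $x$.
In the remaining runs, the segment $H$ before $x$ is live and contains every other gate car.
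The contribution of $x$ is therefore
\[
  \sum_H\sgn(H)\,(g+N-1-|H|)!\;\Delta(H),
\]
where $H$ ranges over these segments and $\Delta(H)$ is the backward distance of $x$ after $H$ under its upper option minus that under its lower option.

By \eqref{eq: open}, the two versions fill the same spots at or above $y_0$ up to and including the step that closes the street, and the same gate cars are pivotal during this time.
By Lemma~\ref{lemma: live}(a), the same segments $H$ thus occur in both versions.
If the street is open after $H$, then $\Delta(H)$ is the same in both by \eqref{eq: open}.
If it is closed, Lemma~\ref{lemma: live}(b) shows that in both versions $\Delta(H)=1$ when $x$ is in the first gate and $\Delta(H)=0$ when $x$ is in the second.
\end{proof}

For the ordinary cars, we pass to a smaller process.
In a \emph{reduced run}, the spots in $[y_0+1,s-1]$ are occupied from the start, and the first gate has only one car, called the \emph{key}.
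The other $N$ cars are as before, and so is the definition of the sign.
A reduced run $\rho$ is \emph{admissible} if every second-gate car is pivotal and both $y_0$ and $s$ are free when the key arrives.
Let $\mu(\rho)$ be the number of cars that precede the key, and let $\back(\rho)$ be the total backward distance of the ordinary cars.
In an admissible run, no central car precedes the key, since it would take $y_0$ or $s$.
Hence
\[
  \mu(\rho)\le J\coloneqq N-k-b.
\]

\begin{lemma}
\label{lemma: ordinary cars}
The contribution of the ordinary cars to $\mathcal{S}^e$ is
\[
  (-1)^{G-1}\,g!\sum_{\rho}\sgn(\rho)\binom{g-1+\mu(\rho)}{\mu(\rho)}\back(\rho),
\]
where $\rho$ ranges over the admissible reduced runs in version $e$.
\end{lemma}

\begin{proof}
Switching the option of the earliest gate car that is not pivotal reverses the sign and changes no car's spot.
So only live runs need to be counted.

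In a live run, the last first-gate car faces a balanced gap of width at least $g$.
The right end of this gap is at most $s$ by Lemma~\ref{lemma: live}(a), so the gap is $(y_0,s)$ by \eqref{eq: pairs}.
The $g-1$ spots inside it hold the $g-1$ earlier first-gate cars, and therefore no other car.
It follows that the $i$th first-gate car faces a gap of width exactly $i$, which must be the balanced pair of that width.
This determines the options of the first $g-1$ cars of the gate.
Exactly $G-1$ of them use the lower option, namely those that park in $[y_0+1,0]$.

While $y_0$ and $s$ are free, the cars between these spots do not interact with the other cars.
Hence deleting the first $g-1$ first-gate cars gives an admissible reduced run, in which every remaining car takes the same spot as before.
Conversely, take an admissible reduced run $\rho$ and insert $g-1$ first-gate cars anywhere before the key, with the options that follow the balanced pairs of Lemma~\ref{lemma: balanced}(b).
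The result is a live run.
There are $\binom{g-1+\mu(\rho)}{\mu(\rho)}$ choices of positions and $g!$ ways to order the cars of the first gate.
\end{proof}

\subsection{Interpolation}

\begin{lemma}
\label{lemma: coefficient}
On the multiples $G$ of $Q$ that satisfy \eqref{eq: G}, the quantity
\[
  \frac{(-1)^{G-1}}{g!}\bigl(\mathcal{S}^0-\mathcal{S}^1\bigr)
\]
is a polynomial in $G$ of degree at most $J+1$.
Its coefficient of $G^{J+1}$ is $(-1)^M(1+\lambda)^J\,b!\,R(T)$.
\end{lemma}

\begin{proof}
We first show that reduced runs do not depend on $G$.
Call the spots at most $y_0$ the \emph{left side} and the spots at least $s$ the \emph{right side}.
As $G$ varies, we identify spots on the left side by their distance from $y_0$, and spots on the right side by their distance from $s$.

The preferences of the owners and the options of the second gate move together with their sides.
A reduced run has $N+1$ cars, so each of these cars finds a free spot on its own side within $N$ steps outward.
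This costs a left owner at most $\lambda N$, while crossing to the right side costs more than $\lambda G$.
It costs a right owner or a second-gate car at most $N$, while crossing to the left side costs at least $\lambda^2G$.
By \eqref{eq: G}, these cars stay on their sides under any option.
The central cars and the key rank the spots of each side by distance.
Their comparisons between the two sides do not depend on $G$, since $\theta(l-G,r+\lambda G)$ does not.

Thus the admissible runs, and the spots taken in them, are the same for all $G$.
Moreover, $\back(\rho)=L(\rho)\,G+\kappa(\rho)$, where $L(\rho)$ is the number of central cars that park on the left side and $\kappa(\rho)$ does not depend on $G$.
Recall that $g=(1+\lambda)G-1$.
Lemmas~\ref{lemma: gate cars} and~\ref{lemma: ordinary cars} now give a polynomial of degree at most $J+1$, whose coefficient of $G^{J+1}$ is
\begin{equation}
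\label{eq: leading}
  \frac{(1+\lambda)^J}{J!}\bigl(\mathcal{L}^0-\mathcal{L}^1\bigr).
\end{equation}
Here $\mathcal{L}^e$ is the sum of $\sgn(\rho)L(\rho)$ over the admissible runs in version $e$ with $\mu(\rho)=J$.

In these runs, the owners and the second gate come first, then the key, and then the central cars.
Fix one of the $J!$ orders of the first group.
As long as $s$ and $t$ are free, the $i$th second-gate car faces a gap of width exactly $i$, which must be the balanced pair of that width.
By \eqref{eq: pairs}, the first $h-1$ of these cars leave $t$ free, and admissibility requires that $s$ remain free.
So they follow the balanced pairs and fill $[s+1,t-1]$, after which the last one takes $t$.
Exactly one choice of options achieves this.
Its sign is $(-1)^{M-1}$, because $[s+1,v]$ has $M-1$ spots.
Every owner takes its own spot.
When the key arrives, the free spots in $[y_{k+1},z_{b+k}]$ are therefore
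\[
  y_{k+e}<y_{k-1}<\cdots<y_1<y_0\qquad\text{and}\qquad z_0<z_1<\cdots<z_{b+k}.
\]
Only $b+k+1$ cars remain, so each finds some $z_m$ free.
By Lemma~\ref{lemma: rankings}, all fillers go right.

If the key uses its upper option, it takes $z_0$.
Each column car then finds one of $y_0,\ldots,y_{k-1}$ free, so $L$ is the same in both versions.
If the key uses its lower option, it takes $y_0$ and contributes a factor $-1$ to the sign.
The versions can then differ only if the first $k-1$ column cars go left.
In that case the last column car may take $y_k$ in version $0$, but it goes right in version $1$ by Lemma~\ref{lemma: rankings}.
So $L$ is larger by one in version $0$ if all $k$ column cars go left in that version, and otherwise it is the same in both.

Let $\sigma(i)$ be the $i$th column car to arrive, and let $m_i$ be the number of fillers before it.
If the earlier column cars went left, this car chooses between $y_i$ and $z_{m_i}$ in version $0$.
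By Lemma~\ref{lemma: rankings}, all column cars go left if and only if $m_i\ge\tau_{i\sigma(i)}$ for every $i$.
This happens for $b!\,R(T)$ orders of the central cars.
Hence $\mathcal{L}^0-\mathcal{L}^1=(-1)^M J!\,b!\,R(T)$, and \eqref{eq: leading} gives the result.
\end{proof}

We can now assemble the reduction.

\begin{theorem}
\label{theorem: main}
For every fixed rational $\lambda>0$, it is \#P-hard to compute $D(\al)$ given $\al\in\PF_n$.
Consequently, it is \#P-hard to compute any rational cost-shares that sum to $D(\al)$.
In particular, it is \#P-hard to compute $\psi_i(\al)$ or $\phi_i(\bar c_{\al})$ given $\al$ and $i$.
\end{theorem}

\begin{proof}
Let $A$ be a $k\times k$ matrix with entries in $\{0,1\}$.
For each $T\in[k+1]$, carry out the construction for the $J+2$ smallest multiples $G$ of $Q$ that satisfy \eqref{eq: G}.
Since $\lambda$ is fixed, the number of cars and the absolute values of their preferences are bounded by a polynomial in $k$.
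With an oracle for $D$, Lemma~\ref{lemma: line} and \eqref{eq: signed} give $\mathcal{S}^0$ and $\mathcal{S}^1$ in polynomial time.
Interpolating in $G$ gives $R(T)$ by Lemma~\ref{lemma: coefficient}, and interpolating in $T$ gives $R(0)=\per(A)$ by Lemma~\ref{lemma: permanent}.
All numbers involved have polynomially many bits, so the first claim follows from Theorem~\ref{theorem: valiant}.
The others follow by adding the $n$ shares.
\end{proof}

For agents and objects in a metric space, the \emph{social cost} of an assignment is the total distance from the agents to their objects.

\begin{corollary}
\label{corollary: rsd}
Consider random serial dictatorship with $n$ objects at the points $1,\ldots,n$ of the real line and $n$ agents at given rational points, each of whom ranks the objects by distance, without ties.
It is \#P-hard to compute the expected social cost, and it is \#P-hard to compute the probability that a given agent receives a given object.
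\end{corollary}

\begin{proof}
Given $\al\in\PF_n$, place agent $i$ at $a_i+1/(4n\cdot n!)$.
It ranks the objects exactly as car $i$ ranks the spots when $\lambda=1$.
The expected social cost is within $1/(4\cdot n!)$ of $D(\al)$, which is a multiple of $1/n!$, so it determines $D(\al)$ by rounding.
In turn, it can be computed from the $n^2$ assignment probabilities.
\end{proof}

\subsection{Coordinated Parking}

We turn to the optimal-cost game.
We combine two familiar ideas: expressing the cost of an assignment on a line by the net flow across each unit interval \citep[see][]{KL}, and splitting a convex problem into its level sets \citep[see][]{Hochbaum}.

Fix $\al\in\PF_n$ and $S\subseteq[n]$, and let $f=n-|S|$.
For $x\in[0,n]$, let
\[
  W_x=x-|\{i\in S:a_i\le x\}|.
\]
Then $W_0=0$, $W_n=f$, and $W_x\le W_{x-1}+1$.
Also $W_x\le f$, since at most $n-x$ cars prefer a spot beyond $x$.
For $j,p\in[n]$, let
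\[
  C_j(p)=\lambda\,|\{x\in[1,p-1]:W_x\ge j\}|+|\{x\in[p,n]:W_x<j\}|.
\]

\begin{lemma}
\label{lemma: levels}
We have $\displaystyle c^*_{\al}(S)=\sum_{x=1}^n(-W_x)^+ +\sum_{j=1}^{f}\min_{p\in[n]}C_j(p)$.
\end{lemma}

\begin{proof}
Suppose an assignment leaves the spots $p_1<\cdots<p_f$ empty, and let $E_x$ be the number of these that are at most $x$.
The net number of cars that move forward from $[1,x]$ to $[x+1,n]$ is $E_x-W_x$.
Hence the cost is at least
\[
  \sum_{x=1}^n\bigl((E_x-W_x)^+ +\lambda(W_x-E_x)^+\bigr)=\sum_{x=1}^n(-W_x)^+ +\sum_{j=1}^fC_j(p_j).
\]
The identity follows by counting the levels $j$ between $W_x$ and $E_x$, as $E_x\ge j$ if and only if $p_j\le x$.
The order-preserving assignment to the other spots attains this bound, because no two of its cars cross a unit interval in opposite directions.

It remains to show that the smallest minimizers $p_j^*$ of the functions $C_j$ are strictly increasing in $j\in[f]$.
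The increment $C_j(p+1)-C_j(p)$ equals $\lambda$ if $W_p\ge j$ and equals $-1$ otherwise.
Together with $W_0<j\le W_n$, this gives $W_{p_j^*-1}<j\le W_{p_j^*}$.
So $W_{p_j^*}=j$, and the spots $p_j^*$ are distinct.
The increments are also weakly decreasing in $j$.
Thus, for $p<p_j^*$,
\[
  C_{j+1}(p)-C_{j+1}(p_j^*)\ge C_j(p)-C_j(p_j^*)>0,
\]
which shows that $p_{j+1}^*\ge p_j^*$.
\end{proof}

\begin{theorem}
\label{theorem: optimal}
For every fixed rational $\lambda>0$, the Shapley value of $c^*_{\al}$ can be computed in polynomial time given $\al\in\PF_n$.
\end{theorem}

\begin{proof}
Fix a car $i$.
By \eqref{eq: shapley}, it suffices to sum $c^*_{\al}(S)$ over the coalitions of a given size that contain $i$, and over those that do not.
We sum each term of Lemma~\ref{lemma: levels} separately.
The number of such coalitions with a given value of $W_x$ is a product of two binomial coefficients, which handles the terms $(-W_x)^+$.

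Now fix $j$.
Let $U_0=0$ and $V_0=\infty$, and for $x\in[n]$ let
\[
  U_x=U_{x-1}+\mathbf{1}[W_x\ge j],\qquad V_x=\min\{V_{x-1},\lambda U_{x-1}\}+\mathbf{1}[W_x<j].
\]
By induction, $V_x$ is the minimum over $p\le x$ of the part of $C_j(p)$ contributed by $W_1,\ldots,W_x$.
In particular, $V_n=\min_pC_j(p)$.
For $x\ge1$, the value $V_x$ has the form $\lambda u+u'$ with $u,u'\in[0,n]$, so the state $(W_x,U_x,V_x)$ takes $O(n^4)$ values.
It is determined by the previous state and the number of members of $S$ that prefer $x$.
These members can be chosen in a binomial number of ways, with car $i$ forced in or out as required.
Dynamic programming over $x$ therefore counts the coalitions with each final state.
Since $W_n$ determines $|S|$, this gives the required sums.
\end{proof}

\section{Conclusion}
\label{sec: conclusion}

On a one-way street, the expected and the optimal cost of a coalition coincide.
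Once cars may reverse at a fixed rational price, the two games have different complexities: the polynomial-time result of \citet{EHKM} extends to the optimal cost, while the expected cost is \#P-hard to compute already for the grand coalition.

Theorem~\ref{theorem: main} concerns exact values.
Each car's cost is at most $(1+\lambda)n$, so sampling arrival orders estimates $\psi_i(\al)$ within an additive error $\varepsilon$, with high probability, in time polynomial in $n$ and $1/\varepsilon$.
We ask whether this can be done deterministically.
Our reduction also places many cars at the same spot, and we do not know whether the problem remains hard when each spot is preferred by a bounded number of cars.
Finally, under the $k$-Naples rule of \citet{Naples}, a car checks up to $k$ spots behind its preference before driving forward.
Is the expected displacement under that rule \#P-hard to compute when $k$ is part of the input?

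\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2013)]{ABB}
H.~Aziz, F.~Brandt, and M.~Brill.
\newblock The computational complexity of random serial dictatorship.
\newblock \emph{Econom. Lett.}, 121(3):341--345, 2013.

\bibitem[Caragiannis and Homrighausen(2024)]{CH}
I.~Caragiannis and S.~Homrighausen.
\newblock Estimating the expected social welfare and cost of random serial dictatorship.
\newblock arXiv:2405.14316, 2024.

\bibitem[Christensen et~al.(2020)]{Naples}
A.~Christensen, P.~E. Harris, Z.~Jones, M.~Loving, A.~Ramos~Rodr\'iguez, J.~Rennie, and G.~Rojas~Kirby.
\newblock A generalization of parking functions allowing backward movement.
\newblock \emph{Electron. J. Combin.}, 27(1):P1.33, 2020.

\bibitem[Elder et~al.(2024)]{EHKM}
J.~Elder, P.~E. Harris, J.~Kretschmann, and J.~C. Mart\'inez~Mori.
\newblock Cost-sharing in parking games.
\newblock \emph{Discrete Math. Theor. Comput. Sci.}, 26(3):\#5, 2024.

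\bibitem[Hochbaum(2001)]{Hochbaum}
D.~S. Hochbaum.
\newblock An efficient algorithm for image segmentation, Markov random fields and related problems.
\newblock \emph{J. ACM}, 48(4):686--701, 2001.

\bibitem[Karp and Li(1975)]{KL}
R.~M. Karp and S.-Y.~R. Li.
\newblock Two special cases of the assignment problem.
\newblock \emph{Discrete Math.}, 13(2):129--142, 1975.

\bibitem[Konheim and Weiss(1966)]{KW}
A.~G. Konheim and B.~Weiss.
\newblock An occupancy discipline and applications.
\newblock \emph{SIAM J. Appl. Math.}, 14(6):1266--1274, 1966.

\bibitem[Nadeau(2026)]{Nadeau}
P.~Nadeau.
\newblock Bilateral parking procedures.
\newblock arXiv:2602.17210, 2026.

\bibitem[Saban and Sethuraman(2015)]{SS}
D.~Saban and J.~Sethuraman.
\newblock The complexity of computing the random priority allocation matrix.
\newblock \emph{Math. Oper. Res.}, 40(4):1005--1014, 2015.

\bibitem[Shapley(1953)]{Shapley}
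L.~S. Shapley.
\newblock A value for $n$-person games.
\newblock In \emph{Contributions to the Theory of Games, Volume II}, pages 307--317. Princeton University Press, 1953.

\bibitem[Stanley and Pitman(2002)]{SP}
R.~P. Stanley and J.~Pitman.
\newblock A polytope related to empirical distributions, plane trees, parking functions, and the associahedron.
\newblock \emph{Discrete Comput. Geom.}, 27(4):603--634, 2002.

\bibitem[Valiant(1979)]{Valiant}
L.~G. Valiant.
\newblock The complexity of computing the permanent.
\newblock \emph{Theoret. Comput. Sci.}, 8(2):189--201, 1979.

\end{thebibliography}

\end{document}
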